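\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\bm{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hc}{\widehat{\bm{c}}}
\newcommand{\HCG}[1]{\mathcal{H}_{\mathrm{CG}}^{(#1)}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}
\title{Sharp Generalization Bounds for Deep Compound Gaussian Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compound Gaussian networks are unrolled deep neural networks for linear inverse problems. Lyons, Raj, and Cheney proved a generalization bound for them that grows as $n\sqrt{\ln n}$ in the signal dimension $n$ and as the power $3/2$ of the network size, and asked whether guarantees exist for small training sets. We lower the exponent $3/2$ to $1$ and prove that $1$ is optimal for both of their architectures, CG-Net and DR-CG-Net. For CG-Net with $T$ descent steps, $N_s$ samples, and step matrices of norm at most $p_{\max}$, we determine the worst-case generalization error up to a constant factor: it is $\min\{1,nT\sqrt{\ln(p_{\max})/N_s}\}$. This holds for the Euclidean loss and every normalized measurement matrix with a column of norm bounded below, when $T\gtrsim\ln n$ and $p_{\max}$ lies between a large constant and a power of $n$. No learning algorithm has a smaller order of worst-case excess risk. Guarantees for smaller training sets therefore need additional assumptions. The lower bound comes from choosing the positive definite step matrices so that the descent iteration simulates a deep ReLU network.
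\end{abstract}

\section*{Nomenclature}
\noindent\begin{tabular}{ll}
$\mathbb{N}[d]$, $\odot$ & The set $\{1,\dots,d\}$ and the entrywise product.\\
$\norm{\cdot}$ & Euclidean norm of a vector, spectral norm of a matrix.\\
$\bm e_l$, $\one$, $\one_{\cI}$ & Coordinate vector, all-ones vector, indicator vector of $\cI$.\\
$\cP_{a,b}$, $\rho_b$ & Entrywise clipping to $[a,b]$, and projection onto $\{\norm{\bm v}\le b\}$.\\
$A$, $A_{\bm z}$ & The $m\times n$ measurement matrix, and $A\Diag(\bm z)$.\\
$\cT_{\bm y}(\bm z;P)$ & The Tikhonov solution $(A_{\bm z}^\top A_{\bm z}+P^{-1})^{-1}A_{\bm z}^\top\bm y=PA_{\bm z}^\top(I+A_{\bm z}PA_{\bm z}^\top)^{-1}\bm y$.\\
$\psi(x)$ & Distance from $x$ to the nearest even integer.\\
$\HCG1,\HCG2,\HCG3$ & Hypothesis classes of G-CG-Net, CG-Net, and DR-CG-Net.
\end{tabular}

\section{Introduction}

\IEEEPARstart{U}{nrolling} turns a fixed number of iterations of an algorithm into the layers of a trainable network~\cite{GL}. Applied to least squares with a compound Gaussian (CG) prior, it yields CG-Net~\cite{CGNet} and DR-CG-Net~\cite{DRCGNet}. Both are reported to reconstruct images well after training on few examples. It is natural to ask how many examples suffice for their training loss to predict their test loss.

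Lyons, Raj, and Cheney~\cite{LRC} studied this question for a family, G-CG-Net, that contains both networks. For CG-Net with $T$ descent steps, their main theorem gives a generalization error bound (GEB) of order $nT^{3/2}\sqrt{\ln(mn)/N_s}$. To our knowledge it is the best bound stated for these networks, and no lower bound has been given. They left open whether the Tikhonov layers, or a PAC-Bayes analysis, could give a guarantee for much smaller training sets. In this paper, we:
\begin{enumerate}
\item Prove a GEB for G-CG-Net that is never larger than that of~\cite{LRC} and is linear in the network size (Theorem~\ref{thm:general}). For CG-Net with bounded $\norm{A}$ and bounded measurements it is $O(nT/\sqrt{N_s})$.
\item Prove a matching lower bound for CG-Net, jointly in $n$, $T$, $N_s$, and the norm bound $p_{\max}$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:sharp}). The measurement matrix is given, and is not part of the construction. The bound also holds for the excess risk of every learning algorithm. Under the assumptions of~\cite{LRC} alone, the small-sample question thus has a negative answer.
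\item Prove that linear growth in the network size is also optimal for DR-CG-Net (Theorem~\ref{thm:DR}).
\end{enumerate}

The upper bound follows the covering argument of~\cite{BRS,LRC}, with sharper estimates of the Tikhonov solution. The exponent improves because all parameters are kept inside one entropy integral. That device is standard; it is used in~\cite{LS} for convolutional networks and in~\cite{SBR} for unrolled soft thresholding. See~\cite{CMR} for a recent survey.

Our main contribution is the lower bound. For ReLU networks, lower bounds quadratic in depth come from bit extraction~\cite{BMM,BHLM}, and tight covering numbers for bounded weights are given in~\cite{OB}. Bit extraction has also been applied to hyperparameter tuning, with an objective designed for the purpose~\cite{LNN}. Those results do not cover CG-Net. Its objective is prescribed, it has no biases, its learned matrices must be positive definite, and its Tikhonov layers couple all coordinates. We show that it can nevertheless simulate a ReLU network of proportional width and depth.

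\subsection{Generalization Error}

Let $\cS=\{(\overline{\bm y}_i,\overline{\bm c}_i)\}_{i\in\mathbb N[N_s]}$ consist of independent samples from a distribution $\mathcal D$ of measurements and signals. For a loss $L$ and an estimator $\hc$, put
\[
\cL_{\cS}(\hc)=\frac1{N_s}\sum_{i=1}^{N_s}L(\hc(\overline{\bm y}_i),\overline{\bm c}_i),\qquad
\cL(\hc)=\E_{(\bm y,\bm c)\sim\mathcal D}\,L(\hc(\bm y),\bm c).
\]
The \textbf{generalization error} of $\hc$ is $|\cL(\hc)-\cL_{\cS}(\hc)|$.

\section{Generalized Compound Gaussian Network}

We recall the networks of~\cite{LRC}. They estimate a signal $\bm c$ from $\bm y=A\bm c+\bm\nu$ in the form $\bm z\odot\bm u$, where $\bm z$ is a scale variable and $\bm u$ is modeled as Gaussian with covariance $P$.

\subsection{Unrolled Deep Neural Network (G-CG-Net)}

There are $K$ rounds. Each makes $J$ descent steps in $\bm z$ and then recomputes $\bm u$. We number the $T=KJ$ steps consecutively and write $\pi(t)=J\lfloor t/J\rfloor$. Starting from $\bm z_0=\cP_{0,z_\infty}(A^\top\bm y/\norm A)$, the network computes
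\begin{equation}\label{eq:net}
\bm z_t=\cP_{0,z_\infty}\Big(\Phi_t\big(\bm z_{t-1},\cT_{\bm y}(\bm z_{\pi(t-1)};P)\big)\Big),\qquad
\hc(\bm y)=\rho_{c_{\max}}\big(\bm z_T\odot\cT_{\bm y}(\bm z_T;P)\big).
\end{equation}
The update $\Phi_t$ depends on $\bm y$ and on parameters $\bm\theta_{t,1},\dots,\bm\theta_{t,D}$. These parameters and $P$ are learned.

\subsection{Realizations}

\subsubsection{CG-Net}
Here $P$ is a multiple of the identity, $z_\infty=b$, and
\[
\Phi_t(\bm z,\bm u)=\cP_{a,b}\Big(\bm z-B_t\,\rho_\xi\big(A_{\bm u}^\top(A_{\bm u}\bm z-\bm y)+\mu_t\phi(\bm z)\big)\Big).
\]
The matrix $B_t$ is symmetric with spectrum in $[p_{\min},p_{\max}]$, and $|\mu_t|\le\mu$. The function $\phi=[h^{-1}]'h^{-1}$ comes from a fixed nonlinearity $h$, acts entrywise, and is Lipschitz on $[a,b]$. We clip $\bm z_0$ to $[a,b]$ as well. This is implicit in~\cite{LRC}, where $\phi$ is estimated only on that interval.

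\subsubsection{DR-CG-Net}
Here $P$ is tridiagonal, $|\delta_t|\le\delta$, and
\[
\Phi_t(\bm z,\bm u)=\bm z-\delta_t\,\rho_\xi\big(A_{\bm u}^\top(A_{\bm u}\bm z-\bm y)\big)+\mathcal V_t(\bm z),\qquad
\mathcal V_t=W_{t,L_c}\circ\ReLU\circ\cdots\circ\ReLU\circ W_{t,1}.
\]
The map $W_{t,\ell}$ is a zero-padded convolution from $f_{\ell-1}$ to $f_\ell$ channels, with $k_\ell\times k_\ell$ kernels and $\norm{W_{t,\ell}}\le w_\ell$. Also $f_0=f_{L_c}=1$.

\section{Generalization Error Bounds}

We first list the assumptions and give the general bound. We then state upper and lower bounds for each realization. The letter $C$ denotes a sufficiently large absolute constant, which may differ between statements.

\subsection{Boundedness Assumptions}

\begin{assumption}\label{as:1}
Almost surely $\norm{\bm c}\le c_{\max}$. The matrix $P$ ranges over a set $\cP$ of symmetric matrices with spectrum in $[p_{\min},p_{\max}]\subset(0,\infty)$, whose span has dimension $\dim(\cP)$. Each $\bm\theta_{t,d}\in\R^{\alpha_d}$ satisfies $\norm{\bm\theta_{t,d}}_{(d)}\le\omega_d$ for a norm $\norm{\cdot}_{(d)}$.
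\end{assumption}

\begin{assumption}\label{as:2}
On the ball of radius $c_{\max}$, the loss satisfies $|L|\le c$ and is $\tau$-Lipschitz in its first argument.
\end{assumption}

\begin{assumption}\label{as:3}
For each training measurement, and any two pairs $(\bm z,\bm u)$, $(\widetilde{\bm z},\widetilde{\bm u})$ that can occur as inputs to step $t$,
\[
\norm{\Phi_t(\bm z,\bm u;\bm\theta_t)-\Phi_t(\widetilde{\bm z},\widetilde{\bm u};\widetilde{\bm\theta}_t)}
\le r_{t,1}\norm{\bm z-\widetilde{\bm z}}+r_{t,2}\norm{\bm u-\widetilde{\bm u}}+\sum_{d=1}^Dr_{t,d,3}\norm{\bm\theta_{t,d}-\widetilde{\bm\theta}_{t,d}}_{(d)}.
\]
\end{assumption}

These are the three assumptions of~\cite{LRC}, the last in the form in which it is applied there.

\subsection{G-CG-Net}

Let $y_{\max}=\max_i\norm{\overline{\bm y}_i}$ and
\[
c_1=p_{\max}y_{\max}\norm A,\qquad
c_2=z_\infty y_{\max}\norm A\min\Big\{1+\tfrac12z_\infty\norm A\sqrt{p_{\max}},\ \frac{p_{\max}}{p_{\min}}\Big\}.
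\]
For the steps $\mathcal J_k=\{(k-1)J+1,\dots,kJ\}$ of round $k$, define
\[
R_k=\prod_{t\in\mathcal J_k}r_{t,1}+c_1\sum_{t\in\mathcal J_k}r_{t,2}\prod_{t'=t+1}^{kJ}r_{t',1},\qquad
\widehat r_t=\prod_{t'=t+1}^{kJ}r_{t',1}\prod_{\ell=k+1}^KR_\ell\quad(t\in\mathcal J_k),
\]
\begin{equation}\label{eq:kappa}
\kappa=z_\infty c_2\Big(1+2c_1\sum_{t=1}^T\widehat r_t\,r_{t,2}\Big),\qquad
\kappa_{t,d}=2z_\infty c_1\widehat r_t\,r_{t,d,3}.
\end{equation}

\begin{theorem}[Generalization Error Bound for G-CG-Net]\label{thm:general}
Let Assumptions~\ref{as:1}--\ref{as:3} hold. Put $\Psi(x)=\ln\big(e(1+4(TD+1)x/c_{\max})\big)$ and
\[
\mathcal C=\dim(\cP)\,\Psi(p_{\max}\kappa)+\sum_{t=1}^T\sum_{d=1}^D\alpha_d\,\Psi(\omega_d\kappa_{t,d}).
\]
With probability at least $1-\varepsilon$, every $\hc\in\HCG1$ satisfies
\[
\cL(\hc)\le\cL_{\cS}(\hc)+4\tau c_{\max}\sqrt{2\mathcal C/N_s}+4c\sqrt{2\ln(4/\varepsilon)/N_s}.
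\]
The same statement holds with $\cL$ and $\cL_{\cS}$ exchanged.
\end{theorem}

In~\cite[Theorem 1]{LRC}, the middle term is $8\tau c_{\max}/\sqrt{N_s}$ times the sum of the square roots of the $TD+1$ terms of $\mathcal C$, with other values of $\kappa$ and $\kappa_{t,d}$. Our $c_1,c_2$ do not exceed those of~\cite{LRC}, so the constants in~\eqref{eq:kappa} are at most twice theirs. Since $\Psi(2x)\le2\Psi(x)$, Theorem~\ref{thm:general} implies that theorem. It gains a factor of order $\sqrt T$ whenever the steps contribute comparably.

\subsection{CG-Net}

\begin{theorem}[Upper Bound for CG-Net]\label{thm:upper}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and put $\Gamma=2+p_{\max}+\mu+y_{\max}+\norm A$. With probability at least $1-\varepsilon$, every $\hc\in\HCG2$ satisfies
\[
|\cL(\hc)-\cL_{\cS}(\hc)|\lesssim\tau\,nT\sqrt{\frac{\ln\Gamma}{N_s}}+c\sqrt{\frac{\ln(8/\varepsilon)}{N_s}}.
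\]
The implied constant depends only on $h,a,b,\xi$, and $c_{\max}$.
\end{theorem}

For the lower bound we use the values reported in~\cite{LRC} for CG-Net, and we normalize $A$:
\begin{equation}\label{eq:std}
h=\exp,\quad [a,b]=[1,e^3],\quad \xi=c_{\max}=1,\quad p_{\min}\le1\le\mu\le p_{\max},\quad\norm A=1.
\end{equation}
Call $\mathcal D$ \emph{admissible} if $\norm{\bm c}\le1$ and $\norm{\bm y}\le1$ almost surely.

\begin{theorem}[Lower Bound for CG-Net]\label{thm:lower}
Assume~\eqref{eq:std} and let $L(\bm x,\bm x')=\norm{\bm x-\bm x'}$. Let $\cI$ index at most $n/2$ columns of $A$, forming a submatrix of norm $\gamma>0$. Suppose that
\[
n\ge C,\qquad p_{\max}\ge(C|\cI|/\gamma)^{40},\qquad T=KJ\ge C\Big(1+\frac{\ln n}{\ln p_{\max}}\Big).
\]
For $N_s\ge1$ put
\[
\mathcal E=\frac{\gamma^2}{C}\min\Bigg\{1,\ nT\sqrt{\frac{\ln\min\{p_{\max},n\}}{N_s}}\Bigg\}.
\]
\begin{enumerate}
\item[(a)] Some admissible distribution with $\bm y=A\bm c$ satisfies $\E\sup_{\hc\in\HCG2}\big(\cL(\hc)-\cL_{\cS}(\hc)\big)\ge\mathcal E$.
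\item[(b)] For every learning algorithm $\cS\mapsto\hc_{\cS}$, with values in $\HCG2$ or not, some admissible distribution satisfies
\[
\E\,\cL(\hc_{\cS})-\inf_{\hc\in\HCG2}\cL(\hc)\ge\mathcal E.
\]
\end{enumerate}
\end{theorem}

In (b) the noise $\bm y-A\bm c$ is bounded but may depend on $\bm c$. An empirical risk minimizer has $\E\,\cL_{\cS}(\hc_{\cS})\le\inf\cL$, so (b) also bounds the generalization error of the trained network from below.

\begin{corollary}\label{cor:sharp}
Assume~\eqref{eq:std}, take the Euclidean loss, and let $n\ge C$, $T\ge C(1+\ln n/\ln p_{\max})$, and $p_{\max}\le n^{\alpha}$. Suppose that either
\begin{enumerate}
\item[(i)] $A$ has a column of norm at least $\gamma$ and $p_{\max}\ge(C/\gamma)^{40}$, or
\item[(ii)] $p_{\max}\ge(Cn)^{40}$, with no further condition on $A$.
\end{enumerate}
Then, for all $N_s\ge1$,
\[
\sup_{\mathcal D\textnormal{ admissible}}\ \E\sup_{\hc\in\HCG2}|\cL(\hc)-\cL_{\cS}(\hc)|\ \asymp\ \min\Bigg\{1,\ nT\sqrt{\frac{\ln p_{\max}}{N_s}}\Bigg\}.
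\]
The implied constants depend only on $\alpha$ and, in case (i), on $\gamma$.
\end{corollary}

In case (i) one can take $\gamma=1$ for denoising and inpainting, and $\gamma=\sqrt{m/n}$ for any matrix with orthonormal rows.

\subsection{DR-CG-Net}

Write $S=TL_c$ for the network size. As in~\cite{LRC}, the loss is the mean absolute error $L(\bm x,\bm x')=\norm{\bm x-\bm x'}_1/n$.

\begin{theorem}[Upper and Lower Bounds for DR-CG-Net]\label{thm:DR}
Let Assumption~\ref{as:1} hold.
\begin{enumerate}
\item[(a)] Put $\Gamma=2+p_{\max}+\delta+y_{\max}+\norm A$. With probability at least $1-\varepsilon$, every $\hc\in\HCG3$ satisfies
\[
|\cL(\hc)-\cL_{\cS}(\hc)|\lesssim\sqrt{\frac{(n+S)(S+T\ln\Gamma)+\ln(8/\varepsilon)}{nN_s}}.
\]
The implied constant depends only on $z_\infty,\xi,c_{\max}$ and upper bounds for $f_\ell,k_\ell,w_\ell$.
\item[(b)] Let $A=I$, $c_{\max}=1\le z_\infty$, and $p_{\min}\le1\le p_{\max}$, and let the images have an even number of columns. Suppose that $L_c\ge2$, $k_1\ge3$, all $w_\ell\ge C$, $f_1,\dots,f_{L_c-1}\ge C$, and $S\ge C\ln(2nz_\infty)$. Then some admissible distribution with $\bm y=\bm c$ satisfies
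\[
\E\sup_{\hc\in\HCG3}\big(\cL(\hc)-\cL_{\cS}(\hc)\big)\ge\frac1{C\sqrt n}\min\Big\{1,\frac S{\sqrt{N_s}}\Big\}.
\]
\end{enumerate}
\end{theorem}

The two parts give the same rate when $S\ge n$ and $\Gamma$ is bounded. The bound of~\cite{LRC} for this network grows as $S^{3/2}$.

\textbf{Observation:} For CG-Net at fixed $p_{\max}$, the sample size required in~\cite{LRC} is of order $n^2T^3\ln(mn)$. In the setting of Corollary~\ref{cor:sharp}(i), order $n^2T^2$ is both sufficient and necessary for a small fixed error.

\section{Lipschitz Property of G-CG-Net}

\subsection{Properties of the Tikhonov Solution}

\begin{lemma}\label{lem:tik}
Let $\norm{\bm y}\le y_{\max}$, $\bm z,\widetilde{\bm z}\in[0,z_\infty]^n$, and $P,\widetilde P\in\cP$. Then
\[
\norm{\cT_{\bm y}(\bm z;P)-\cT_{\bm y}(\widetilde{\bm z};\widetilde P)}\le c_1\norm{\bm z-\widetilde{\bm z}}_\infty+c_2\norm{P-\widetilde P},\qquad
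\norm{\cT_{\bm y}(\bm z;P)}\le\min\big\{z_\infty c_1,\tfrac12\norm P^{1/2}\norm{\bm y}\big\}.
\]
\end{lemma}
\begin{proof}
With $X=A_{\bm z}P^{1/2}$ and $f(X)=X^\top(I+XX^\top)^{-1}$, we have $\cT_{\bm y}=P^{1/2}f(X)\bm y$ and $\norm{f(X)}\le1/2$. Let $\mathcal X=\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$. Then $f(X)$ is a block of the real part of $(\mathcal X+\mathrm iI)^{-1}$. This resolvent has norm at most $1$, so the resolvent identity gives $\norm{f(X)-f(\widetilde X)}\le\norm{X-\widetilde X}$. This proves the estimate in $\bm z$. Taking $\widetilde{\bm z}=\bm0$ gives the bound $z_\infty c_1$.

Put $R=(I+A_{\bm z}PA_{\bm z}^\top)^{-1}$. The derivative of $\cT_{\bm y}$ in the direction $\dot P$ is $(I-PA_{\bm z}^\top RA_{\bm z})\dot PA_{\bm z}^\top R\bm y$. The factor in parentheses equals both $I-P^{1/2}f(X)A_{\bm z}$ and $(A_{\bm z}^\top A_{\bm z}+P^{-1})^{-1}P^{-1}$. Its norm is therefore at most the minimum in the definition of $c_2$. Integrate along the segment from $P$ to $\widetilde P$, on which the spectrum stays in $[p_{\min},p_{\max}]$.
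\end{proof}

\subsection{Lipschitz Property of Network Outputs}

\begin{prop}\label{prop:lip}
Under Assumptions~\ref{as:1} and~\ref{as:3}, the outputs of two parameterizations at a training measurement differ in norm by at most
\[
\kappa\norm{P-\widetilde P}+\sum_{t,d}\kappa_{t,d}\norm{\bm\theta_{t,d}-\widetilde{\bm\theta}_{t,d}}_{(d)}.
\]
\end{prop}
\begin{proof}
We use the recursion of~\cite{LRC}. Let $\Delta_t=\norm{\bm z_t-\widetilde{\bm z}_t}$ and $\iota_t=c_2r_{t,2}\norm{P-\widetilde P}+\sum_dr_{t,d,3}\norm{\bm\theta_{t,d}-\widetilde{\bm\theta}_{t,d}}_{(d)}$. By Lemma~\ref{lem:tik},
\[
\Delta_t\le r_{t,1}\Delta_{t-1}+c_1r_{t,2}\Delta_{\pi(t-1)}+\iota_t,\qquad\text{so}\qquad
\Delta_{kJ}\le R_k\Delta_{(k-1)J}+\sum_{t\in\mathcal J_k}\iota_t\prod_{t'=t+1}^{kJ}r_{t',1}.
\]
Since $\Delta_0=0$, we get $\Delta_T\le\sum_t\widehat r_t\iota_t$. By Lemma~\ref{lem:tik} again, the outputs differ by at most $z_\infty c_1\Delta_T+z_\infty(c_1\Delta_T+c_2\norm{P-\widetilde P})$.
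\end{proof}

\section{Shattering Property of CG-Net}

This section shows that CG-Net can choose independently between two outputs at each of order $n^2T^2\ln\min\{p_{\max},n\}$ measurements. We construct a ReLU network with the analogous property, show how to control one descent step, and then simulate the network. Throughout, \eqref{eq:std} holds, $P=I$, and $\mu_t=1$. The constants in $O(\cdot)$ are absolute, and for a vector or matrix the notation refers to its norm.

\subsection{A ReLU Network with Bounded Spectral Norms}

The next lemma is a form of bit extraction~\cite{BMM,BHLM}. It uses iterated sawtooth functions~\cite{Tel} and trades weight size for depth as in~\cite{OB}. We give a proof because we need a scalar input and spectral norms that do not grow with the width.

For bits $\beta_1,\dots,\beta_\ell$ let $\vartheta=\sum_l\beta_l4^{-l}$. Then $4^l\vartheta$ is congruent modulo $4$ to a number in $[\beta_l,\beta_l+1/3]$. Hence
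\begin{equation}\label{eq:bits}
\cP_{0,1}\big(3\psi(4^l\vartheta)-1\big)=\beta_l\qquad(1\le l\le\ell).
\end{equation}

\begin{lemma}\label{lem:relu}
There is an absolute constant $C_0\ge1$ with the following property. Let $\lambda,q\ge4$ and $H\ge1$ be integers with $q\le\lambda^H$. Put $\chi=\min\{\lambda,q\}$ and $M=q^2H\lfloor H\log_4\chi\rfloor$. There are distinct $s_1,\dots,s_M\in[0,1]$ and integers $q'\le C_0q$ and $2\le T_1\le C_0H$ such that each $\beta\in\{0,1\}^M$ has a network
\[
\bm h_1=s\bm e_1\in\R^{q'},\qquad\bm h_{t+1}=\ReLU(W_t\bm h_t+\bm o_t),\qquad\norm{W_t},\norm{\bm o_t}\le\lambda,
\]
which, at every input $s=s_i$, satisfies $[\bm h_t]_1=s$ and $\norm{\bm h_t}\le2$ for $1\le t\le T_1$, and $[\bm h_{T_1}]_2=\beta_i$.
\end{lemma}
\begin{proof}
Call $\ln(1+\norm W+\norm{\bm o})$ the cost of a layer. We first compute $\beta_i$ with width $O(q)$, depth $O(H)$, and total cost $O(H\ln\chi)$. Since $q,H\le\chi^H$, a bounded number of layers may have weights of size $\chi^{O(H)}$. Nonnegative values that are needed later are copied with weight $1$.

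On $[0,1]$ we have $\psi(\chi x)=\ReLU(\chi x)+2\sum_{i=1}^{\chi-1}(-1)^i\ReLU(\chi x-i)$. Also $\psi(\chi\psi(x))=\psi(\chi x)$ for all $x$. Thus $x\mapsto\psi(\chi^rx)$ is computed on $[0,1]$ by $2r$ layers of cost $O(\ln\chi)$ each.

Index the inputs by triples of integers $0\le k<qH$, $0\le j<q$, and $1\le l\le\lfloor H\log_4\chi\rfloor$. Set
\[
\tau_l=4^l\chi^{-H}\in(0,1],\qquad x=4qk+2j+\tau_l,\qquad s=\frac x{4q^2H},\qquad\vartheta_{kj}=\sum_l\beta_{kjl}4^{-l}.
\]
Since $x/(2q)\le\chi^{3H}$, the sawtooth network computes $x'=2q\,\psi(x/(2q))=2j+\tau_l$ in $O(H)$ layers. A bounded number of further layers give $k=(x-x')/(4q)$ and the $q$ numbers $f_{j'}=\ReLU(1-|x'-2j'-1|)$. Here $f_j=\tau_l$ and the other $f_{j'}$ vanish. Therefore
\begin{equation}\label{eq:lookup}
\sum_{k'=0}^{qH-1}\ReLU\Big(\sum_{j'}\vartheta_{k'j'}f_{j'}-|k-k'|\Big)=\tau_l\vartheta_{kj}.
\end{equation}

Evaluate~\eqref{eq:lookup} in $H$ groups of $q$ terms, with three layers per group. Put $\zeta=(qH)^{-2}$. The first layer forms $\zeta\ReLU(\pm(k-k'))$. The second forms $\zeta^2$ times each term. The third adds $\zeta^3$ times the terms to a running sum. Apart from the copying weights, all weights are at most $\zeta$ and all biases at most $\zeta qH$ in modulus. Each of these layers thus costs $O(1)$. One more layer multiplies the sum by $\zeta^{-3}$. Finally compute $\psi(\chi^H\tau_l\vartheta_{kj})=\psi(4^l\vartheta_{kj})$ and apply~\eqref{eq:bits}.

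Now divide the values in each layer by the exponential of the cost accumulated so far. By homogeneity of ReLU, the result is a network whose weights, biases, and states have norm at most $1$. Its output is $\beta_i/G$ with $1\le G\le\lambda^{O(H)}$. Append $O(H)$ layers with one unit and weight at most $\lambda$ to restore the output $\beta_i$. Add a first unit that copies $s$, and pad all layers with zeros to a common width.
\end{proof}

\subsection{Control of One Descent Step}

Under~\eqref{eq:std}, $\phi(z)=\ln(z)/z$. On $[1,b]$ we have $0\le\phi\le1/e$, $|\phi'|\le1$, and $|\phi''|\le3$. Moreover,
\begin{equation}\label{eq:phi}
\phi'(1)=1,\qquad\phi'(2)>\tfrac1{14},\qquad\phi(b)>\tfrac17,\qquad x/b^2\le\phi(1+x)\le x\quad(0\le x\le b-1).
\end{equation}
Write the data term of the gradient as
\[
\bm d_{\bm y}(\bm z,\bm z')=\bm u\odot A^\top\big(A(\bm u\odot\bm z)-\bm y\big),\qquad\bm u=\cT_{\bm y}(\bm z';I).
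\]

\begin{lemma}\label{lem:data}
For each $\eta>0$ there is $\sigma\in(0,1/b]$, depending only on $\eta$, such that for $\norm{\bm y}\le\sigma$ the map $\bm d_{\bm y}$ and its first two derivatives have norm at most $\eta$ on $[1,b]^{2n}$. Also $\bm d_{\varsigma\bm y}=\varsigma^2\bm d_{\bm y}$ for scalar $\varsigma$, and $\bm d_{\bm y}(\one,\one)=-\bm u\odot\bm u$ for $\bm u=\cT_{\bm y}(\one;I)$.
\end{lemma}
\begin{proof}
We have $\bm u=Z'A^\top R\bm y$, where $Z'=\Diag(\bm z')$ and $R=(I+AZ'^2A^\top)^{-1}$. Here $\norm R\le1$, $\norm{Z'}\le b$, and $\mathrm dR=-RA\,\mathrm d(Z'^2)A^\top R$. Also $\norm{\Diag(\bm v)}\le\norm{\bm v}$ for every $\bm v$. By the product rule, a derivative of $\bm d_{\bm y}$ of order at most two, taken in unit directions, is a sum of boundedly many terms of norm $O(\norm{\bm y}^2)$. This proves the first claim. The other two follow from the linearity of $\bm u$ in $\bm y$ and the normal equation $A^\top(\bm y-A\bm u)=\bm u$ at $\bm z'=\one$.
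\end{proof}

A positive definite step matrix always gives a descent direction. However, one coordinate with a sizeable gradient can supply all of the required descent, which leaves the other coordinates free.

\begin{lemma}\label{lem:steer}
Let $\Lambda\ge b$, $2I\preceq B^0\preceq\Lambda I$, $\norm{\bm w}\le\Lambda$, and $\norm{\bm g^*}\le1$. Suppose that $|g_k^*|\ge1/\Lambda$ for an index $k$, called the pivot. Put $\Pi=I-\bm g^*\bm e_k^\top/g_k^*$. There is a symmetric $B$ with $I\preceq B\preceq\Lambda^5I$ such that, whenever $\norm{\bm g}\le1$ and $\varrho:=g_k/g_k^*\ge1/2$,
\[
[B\bm g]_l=\varrho w_l+[B^0\Pi\bm g]_l\quad(l\ne k),\qquad\operatorname{sign}(g_k^*)\,[B\bm g]_k\ge b.
\]
\end{lemma}
\begin{proof}
Let $\bm v$ be $(\bm w-B^0\bm g^*)/g_k^*$ with its $k$th entry replaced by zero, so that $\norm{\bm v}\le2\Lambda^2$. Take
\[
B=B^0+\bm v\bm e_k^\top+\bm e_k\bm v^\top+4\Lambda^4\bm e_k\bm e_k^\top.
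\]
Then $\bm x^\top B\bm x\ge\norm{\bm x}^2+(\norm{\bm x}-2\Lambda^2|x_k|)^2$ and $\norm B\le\Lambda+4\Lambda^2+4\Lambda^4\le\Lambda^5$. For $l\ne k$ we have $[B\bm g]_l=[B^0\bm g]_l+v_lg_k$, which is the stated formula. Finally, $\operatorname{sign}(g_k^*)[B\bm g]_k\ge2\Lambda^3-2\Lambda^2-\Lambda\ge b$.
\end{proof}

\subsection{Shattering by the Scale Variable}

\begin{prop}\label{prop:shatter}
There are absolute constants $\sigma\in(0,1/b]$ and $C$ with the following property. Let $n,\lambda\ge C$ be integers, $p_{\max}\ge\lambda^{40}$, and $T\ge C(1+\ln n/\ln\lambda)$. Let $\cI\subset\mathbb N[n]$ satisfy $1\le|\cI|\le\min\{\lambda,n/2\}$. Let $\norm{\bm y^*}\le\sigma$, and suppose that $\bm u^*=\cT_{\bm y^*}(\one;I)$ has $\norm{\bm u^*}_\infty\ge\lambda^{-2}$. Then there are
\[
M\ge n^2T^2\ln(\min\{\lambda,n\})/C
\]
distinct numbers $\varsigma_i\in[1,\sqrt2]$ such that, for every $\beta\in\{0,1\}^M$, some CG-Net with $P=I$ satisfies
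\[
\bm z_T=\one+(b-1)\beta_i\one_{\cI}\quad\text{at the input }\bm y=\varsigma_i\bm y^*,\qquad\text{for all }i\in\mathbb N[M].
\]
\end{prop}

Step (1) of the proof assigns roles to the coordinates, and Step (2) loads the input. Step (3) runs the network of Lemma~\ref{lem:relu} at a very small amplitude, where clipping at $1$ acts as a ReLU and the data term can be cancelled to first order. Step (4) amplifies the resulting bit. Unused coordinates are held at exactly $1$ by the clipping.

\begin{proof}
\textbf{Step (1).} Apply Lemma~\ref{lem:relu} with $q=\lfloor n/(16C_0)\rfloor$ and $H=\lfloor T/(3C_0+2)\rfloor$. For large $C$ we have $n\le\lambda^H$, and $M$ is as claimed. Put
\[
\epsilon=\lambda^{-2T_1-H},\qquad\varsigma_i=\sqrt{1+\epsilon s_i},\qquad\Lambda=\lambda^8.
\]
Then $\lambda^4\epsilon\le1/n$ and $T\ge3T_1+H+1$. Let $\eta$ be a small absolute constant and take $\sigma$ from Lemma~\ref{lem:data}. The $O(\cdot)$ constants below do not depend on $\eta$ or $\lambda$. We choose $\eta$ small first, and then $C$ large.

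Let $k_1$ be an index with $|u^*_{k_1}|=\norm{\bm u^*}_\infty$. Outside $\cI\cup\{k_1\}$, reserve two blocks of $2q'$ coordinates and four single coordinates, all disjoint. Let $S_t$, $t\ge0$, alternate between the two blocks, and let $E_t\in\R^{n\times2q'}$ be the coordinate embedding onto $S_t$. Let the pivots $k_t$, $t\ge2$, alternate between two of the single coordinates. Let $j_t$, $t>T_1$, alternate between the other two, and let $j_{T_1}$ be the second coordinate of $S_{T_1}$.

Fix $\beta$ and its ReLU network. The gradient at time $t$ also depends on the state at time $\pi(t)$, so we store both layers. Set $\bm h_0=\bm0$ and $\bm v_t=(\bm h_t,\bm h_{\pi(t)})$. Since $\pi(t+1)$ is either $t+1$ or $\pi(t)$,
\[
\bm v_{t+1}=\ReLU(\widehat W_t\bm v_t+\widehat{\bm o}_t),\qquad\norm{\widehat W_t},\norm{\widehat{\bm o}_t}\le2\lambda\qquad(1\le t<T_1).
\]
Also $\norm{\bm v_t}\le3$, and $\bm v_1=s\overline{\bm v}$ for a fixed $0$--$1$ vector $\overline{\bm v}$ with at most two nonzero entries. Write $\bm d=\bm d_{\bm y^*}$ and define reference states and gradients
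\[
\bm z_0^*=\one,\qquad\bm z_1^*=\one+(b-1)\bm e_{k_1}+E_1\overline{\bm v},\qquad\bm z_t^*=\one+(b-1)\bm e_{k_t}\quad(t\ge2),
\]
\[
\bm g_t^*=\phi(\bm z_t^*)+\bm d(\bm z_t^*,\bm z_{\pi(t)}^*).
\]
The matrices $B_t$ will be built from these objects and will not depend on $i$.

Consider the input $\varsigma_i\bm y^*$ and write $s=s_i$. The input has norm at most $1$, so $\bm z_0=\one$. By Lemma~\ref{lem:data},
\[
\bm z_{t+1}=\cP_{1,b}\big(\bm z_t-B_{t+1}\rho_1(\bm g_t)\big),\qquad\bm g_t=\phi(\bm z_t)+(1+\epsilon s)\,\bm d(\bm z_t,\bm z_{\pi(t)}).
\]
Each state $\bm z_t$ with $t<T$ constructed below equals $\one+O(\epsilon)$ outside at most three coordinates. Hence $\norm{\bm g_t}\le\sqrt3/e+O(\epsilon+\eta)\le1$, so $\rho_1$ has no effect. Likewise $\norm{\bm g_t^*}\le1$.

For $t\ge1$, the state will have $[\bm z_t]_{k_t}=b$, and $B_{t+1}$ will come from Lemma~\ref{lem:steer} with $\bm g^*=\bm g_t^*$ and pivot $k_t$. The $k_t$ entries of $\bm g_t$ and $\bm g_t^*$ are both $\phi(b)+O(\eta)\ge1/8$. Thus $\varrho\in[1/2,2]$ and $\norm\Pi\le9$. The lemma gives $[\bm z_{t+1}]_{k_t}=1$. Since $\Pi\bm g_t^*=\bm0$, every other entry of $\bm z_{t+1}$ is obtained by clipping the corresponding entry of
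\begin{equation}\label{eq:pre}
\bm p=\bm z_t-\varrho\bm w-B^0\Pi(\bm g_t-\bm g_t^*).
\end{equation}
Note that $\Pi$ fixes every vector whose $k_t$ entry is zero. It remains to choose $B^0$ and $\bm w$ at each step. The resulting $B_t$ have spectrum in $[1,\lambda^{40}]\subset[p_{\min},p_{\max}]$.

\textbf{Step (2).} At time $0$ we have $\bm g_0=(1+\epsilon s)\bm g_0^*$ and $\bm g_0^*=-\bm u^*\odot\bm u^*$, so $[\bm g_0^*]_{k_1}\le-\lambda^{-4}$. Apply Lemma~\ref{lem:steer} with pivot $k_1$, $B^0=2I$, and $\bm w=-E_1\overline{\bm v}$. Here $\Pi\bm g_0=\bm0$ and $\varrho=1+\epsilon s$, and coordinate $k_1$ is clipped to $b$. Thus $\bm z_1=\bm z_1^*+\epsilon E_1\bm v_1$.

\textbf{Step (3).} We show by induction that
\begin{equation}\label{eq:sim}
\bm z_t=\bm z_t^*+E_t(\epsilon\bm v_t+\bm\zeta_t),\qquad\norm{\bm\zeta_t}\le\epsilon^2\lambda^{2t}\le\epsilon/\lambda\qquad(0\le t\le T_1).
\end{equation}
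This holds for $t=0,1$. Suppose that it holds up to time $t$, where $1\le t<T_1$. Both $s$ and $\bm v_{\pi(t)}=(\bm h_{\pi(t)},\bm h_{\pi(t)})$ are fixed linear functions of $\bm v_t$, of norm at most $\sqrt2$. Taylor's theorem and Lemma~\ref{lem:data} therefore give
\[
\bm g_t-\bm g_t^*=\epsilon G_t\bm v_t+O(\epsilon^2\lambda^{2t}),\qquad G_t=\Diag(\phi'(\bm z_t^*))E_t+O(\eta),
\]
where the matrix $G_t$ does not depend on $i$. In particular, $\bm g_t-\bm g_t^*=O(\epsilon)$ and $\varrho=1+O(\epsilon)$.

The projection $\Pi$ fixes the leading term of $G_t$. On $S_t$ the entries of $\bm z_t^*$ are $1$ or $2$. By~\eqref{eq:phi}, the matrix $X=E_t^\top\Pi G_t$ is invertible with $X^{-1}=O(1)$, while $Y=E_{t+1}^\top\Pi G_t=O(\eta)$. Set
\[
U=-(\widehat W_t+3Y)X^{-1}=O(\lambda),\qquad F=E_{t+1}+E_tU^\top,\qquad B^0=2I+FF^\top.
\]
Then $B^0=O(\lambda^2)$ and $E_{t+1}^\top B^0=3E_{t+1}^\top+UE_t^\top$. Hence
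\[
E_{t+1}^\top B^0\Pi G_t=3Y+UX=-\widehat W_t.
\]
Let $\bm w$ equal $-\epsilon\widehat{\bm o}_t$ on $S_{t+1}$ and $-2b$ at $k_{t+1}$. At every other index let $w_l=[\bm z_t^*]_l-1+n^{-1/2}$. Then $\bm w=O(1)$.

We now evaluate~\eqref{eq:pre}. At $k_{t+1}$ it is $1+2b+O(\lambda^2\epsilon)\ge b$. At each $l\notin S_{t+1}\cup\{k_t,k_{t+1}\}$ it is $1-n^{-1/2}+O(\lambda^2\epsilon)\le1$. On $S_{t+1}$,
\[
E_{t+1}^\top\bm p=\one+\epsilon(\widehat W_t\bm v_t+\widehat{\bm o}_t)+O(\epsilon^2\lambda^{2t+1}).
\]
Clipping is $1$-Lipschitz and sends the main term to $\one+\epsilon\bm v_{t+1}$. Since $\lambda$ is large, \eqref{eq:sim} holds at time $t+1$.

\textbf{Step (4).} For $T_1\le t<T$ put $x_t=[\bm z_t]_{j_t}-1\ge0$. By~\eqref{eq:sim}, $x_{T_1}\le\epsilon/\lambda$ if $\beta_i=0$, and $x_{T_1}\ge\epsilon/2$ if $\beta_i=1$. Let $\mathcal R=\{j_{t+1}\}$ if $t+1<T$, and $\mathcal R=\cI$ if $t+1=T$. We show by induction that
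\begin{equation}\label{eq:amp}
[\bm z_{t+1}]_l-1\ \begin{cases}=0&\text{if }\beta_i=0,\\ \ge\min\{\lambda x_t,\,b-1\}&\text{if }\beta_i=1,\end{cases}\qquad l\in\mathcal R,
\end{equation}
and that all other entries of $\bm z_{t+1}$ equal $1$, except that $[\bm z_{t+1}]_{k_{t+1}}=b$ when $t+1<T$.

Let $E_{\mathcal R}$ be the coordinate embedding onto $\mathcal R$. Take $F=E_{\mathcal R}-\lambda^2\bm e_{j_t}\one^\top$ and $B^0=2I+FF^\top$. Then $\norm{B^0}\le3+\lambda^4|\mathcal R|\le\lambda^6$. Row $l$ of $B^0$ is $3\bm e_l^\top-\lambda^2\bm e_{j_t}^\top$ for $l\in\mathcal R$, and $2\bm e_l^\top$ for $l\notin\mathcal R\cup\{j_t\}$. We set $w_{k_t}=0$ and define the rest of $\bm w$ in three parts.

\emph{Indices in $\mathcal R$.} Take $w_l=\lambda^2\epsilon/(8b^2)$. By the induction hypothesis, $x_{T_1},\dots,x_t$ are all at most $\epsilon/\lambda$ if $\beta_i=0$, and are nondecreasing if $\beta_i=1$. In both cases $\bm z_t$ and $\bm z_{\pi(t)}$ are within $O(\epsilon+x_t)$ of their reference states. Thus
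\[
\bm g_t-\bm g_t^*=\phi(\bm z_t)-\phi(\bm z_t^*)+O(\eta(\epsilon+x_t)).
\]
The vector $\phi(\bm z_t)-\phi(\bm z_t^*)$ vanishes on $\mathcal R\cup\{k_t\}$ and equals $\phi(1+x_t)$ at $j_t$. So~\eqref{eq:pre} gives
\[
p_l-1=\lambda^2\Big(\phi(1+x_t)-\frac{\varrho\epsilon}{8b^2}+O(\eta(\epsilon+x_t))\Big).
\]
If $\beta_i=0$, the bracket is at most $\epsilon(1/\lambda-1/(16b^2)+O(\eta))<0$. If $\beta_i=1$, then $\epsilon\le2x_t$, and by~\eqref{eq:phi} the bracket is at least $x_t(1/(2b^2)-O(\eta))\ge x_t/\lambda$. This proves~\eqref{eq:amp}.

\emph{The indices $j_t$ and $k_{t+1}$.} Take $w_{j_t}=\lambda^7$ and, if $t+1<T$, $w_{k_{t+1}}=-\lambda^7$. Since $\norm{B^0\Pi\bm g_t}\le9\lambda^6$, these coordinates are clipped to $1$ and $b$, respectively.

\emph{The remaining indices.} We must hold these at $1$ for all $i$, using a vector whose norm does not grow with $n$. With the convention $\bm e_{j_{t'}}=\bm0$ for $t'<T_1$, define
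\[
\bm f(x,x')=\bm d\big(\bm z_t^*+x\bm e_{j_t},\ \bm z_{\pi(t)}^*+x'\bm e_{j_{\pi(t)}}\big),\qquad m_l=\max_{0\le x,x'\le b-1}|f_l(x,x')|.
\]
By the fundamental theorem of calculus, with all integrals over $[0,b-1]$,
\[
m_l\le|f_l(0,0)|+\int|\partial_xf_l(x,0)|\,dx+\int|\partial_{x'}f_l(0,x')|\,dx'+\iint|\partial_x\partial_{x'}f_l|\,dx\,dx'.
\]
Minkowski's inequality and Lemma~\ref{lem:data} give $\norm{\bm m}\le b^2\eta$. The pair $(\bm z_t,\bm z_{\pi(t)})$ is within $O(\epsilon)$ of one of the arguments of $\bm d$ above. At a remaining index $l$, therefore,
\[
[\bm z_t]_l=1+O(\epsilon),\qquad|[\bm g_t]_l|\le2m_l+O(\epsilon),\qquad|[\bm g_t^*]_l|\le m_l.
\]
Take $w_l=16m_l+n^{-1/2}$. Since $\Pi\bm g_t=\bm g_t-\varrho\bm g_t^*$, we get $p_l\le1-w_l/2+8m_l+O(\epsilon)\le1$.

Altogether $\bm w=O(\lambda^7)$, so $\norm{\bm w}\le\Lambda$, and the induction is complete. Finally, $\lambda^{T-T_1}\epsilon/2\ge\lambda/2\ge b$. Iterating~\eqref{eq:amp} gives $\bm z_T=\one+(b-1)\beta_i\one_{\cI}$.
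\end{proof}

\section{Conclusion and Future Work}

The worst-case generalization error of CG-Net and DR-CG-Net grows linearly with the network size. For CG-Net, Corollary~\ref{cor:sharp} also settles the dependence on the signal dimension and on $p_{\max}$. The Tikhonov layers and the positive definiteness of the steps do not reduce the order of the capacity.

The constants in the lower bounds are large, and the hard distributions are finitely supported on a line segment. Our results therefore do not conflict with the experiments in~\cite{CGNet,DRCGNet}. They show that a better rate must use more than boundedness, for example the distribution of the signals or the stability of the trained steps.

Several cases remain open. These are CG-Net with $T\ll\ln n/\ln p_{\max}$ or with $p_{\max}$ outside the stated range, the need for the factor $\sqrt{\ln\norm A}$ when $\norm A$ is large, and the exact rate for DR-CG-Net when $S\ll n$.

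\section{Appendix: Preliminaries}

For $V\subset\R^{N_s}$ let $\mathfrak R(V)=N_s^{-1}\E\sup_{\bm v\in V}\langle\bm\gamma,\bm v\rangle$, where $\bm\gamma$ has independent uniform $\pm1$ entries. This quantity is invariant under translations of $V$. Let $\mathcal N(V,x)$ be the Euclidean covering number at radius $x$. We use three standard facts.
\begin{enumerate}
\item[(F1)] If $|L|\le c$ and $V$ is the set of loss vectors of the hypotheses on $\cS$, then with probability at least $1-\varepsilon$ every hypothesis satisfies $\cL\le\cL_{\cS}+2\mathfrak R(V)+4c\sqrt{2\ln(4/\varepsilon)/N_s}$~\cite[Theorem 26.5]{SSBD}.
\item[(F2)] If $V$ lies in the centered ball of radius $\Delta$, then $N_s\mathfrak R(V)\le4\sqrt2\int_0^{\Delta/2}\sqrt{\ln\mathcal N(V,x)}\,dx$~\cite[Theorem 8.23]{FR}.
\item[(F3)] A subset of a ball of radius $\omega$ in an $\alpha$-dimensional normed space contains an $x$-net with at most $(1+2\omega/x)^\alpha$ points~\cite[Proposition C.3]{FR}.
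\end{enumerate}
The next lemma is the usual passage from shattering to a lower bound.

\begin{lemma}\label{lem:stat}
Let $(\bm y_i,\bm c_i)$, $i\in\mathbb N[M]$, be distinct pairs, with $M\ge2$. Let $l_i^0,l_i^1$ be numbers with $|l_i^0-l_i^1|\ge\Delta$. Suppose that for each $\beta\in\{0,1\}^M$ some hypothesis has loss $l_i^{\beta_i}$ on the $i$th pair, for all $i$. Then, under the uniform distribution on the pairs,
\[
\E\sup(\cL-\cL_{\cS})\ge\frac\Delta8\min\big\{1,\sqrt{M/N_s}\big\}.
\]
\end{lemma}
\begin{proof}
Let $X_i$ be $N_s/M$ minus the number of occurrences of pair $i$ in $\cS$. Then $\cL-\cL_{\cS}=N_s^{-1}\sum_iX_il_i^{\beta_i}$. Maximize over $\beta$ and use $\E X_i=0$. The expected maximum is at least $\Delta M\,\E|X_1|/(2N_s)$. The binomial moments satisfy $v:=\E X_1^2\ge N_s/(2M)$ and $\E X_1^4\le v+3v^2$. By H\"older's inequality, $\E|X_1|\ge v/\sqrt{1+3v}\ge\frac12\min\{v,\sqrt v\}$.
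\end{proof}

\section{Appendix: Proof of Theorem~\ref{thm:general}}

\begin{proof}
List the $TD+1$ parameter blocks, including $P$, with dimensions $\alpha_{(j)}$, radii $\omega_{(j)}$, and Lipschitz constants $\kappa_{(j)}$ from Proposition~\ref{prop:lip}. Put $\nu_j=2(TD+1)\omega_{(j)}\kappa_{(j)}$ and $x_0=c_{\max}/2$. Let $V$ be the set of loss vectors, translated by $-(L(\bm0,\overline{\bm c}_i))_i$. It lies in the ball of radius $\tau c_{\max}\sqrt{N_s}$.

Cover block $j$ at radius $x/((TD+1)\kappa_{(j)})$. By Proposition~\ref{prop:lip} and (F3),
\[
\ln\mathcal N(V,\tau\sqrt{N_s}\,x)\le\sum_j\alpha_{(j)}\ln(1+\nu_j/x).
\]
For $x\le x_0$ we have $1+\nu_j/x\le(x_0/x)(1+\nu_j/x_0)$, and the mean of $\ln(x_0/x)$ over $(0,x_0)$ is $1$. The mean of the right side over $(0,x_0)$ is therefore at most $\mathcal C$. By (F2) and Jensen's inequality,
\[
\mathfrak R(V)\le4\sqrt2\,\tau x_0\sqrt{\mathcal C/N_s}.
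\]
Apply (F1). For the reverse inequality, replace $L$ by $-L$.
\end{proof}

\section{Appendix: Proofs for CG-Net}

By Lemma~\ref{lem:tik}, all Tikhonov solutions have norm at most $u_{\max}=\sqrt{p_{\max}}\,y_{\max}/2$. For $\norm{\bm u}\le u_{\max}$ and $\norm{\bm z}_\infty\le z_\infty$, the product rule shows that $A_{\bm u}^\top(A_{\bm u}\bm z-\bm y)$ is Lipschitz in $\bm z$ and $\bm u$ with the respective constants
\begin{equation}\label{eq:l12}
l_1=u_{\max}^2\norm A^2,\qquad l_2=\norm A\big(y_{\max}+2z_\infty u_{\max}\norm A\big).
\end{equation}
We also use the following bound, which is seen by expanding the product:
\begin{equation}\label{eq:gain}
\widehat r_t\le\prod_{t'=1}^T(1+r_{t',1}+c_1r_{t',2}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The maps $\cP_{a,b}$ and $\rho_\xi$ are $1$-Lipschitz, and $\rho_\xi$ is bounded by $\xi$. Thus Assumption~\ref{as:3} holds for $(\bm\theta_{t,1},\bm\theta_{t,2})=(B_t,\mu_t)$ with
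\[
r_{t,1}=1+p_{\max}(l_1+\mu\operatorname{Lip}\phi),\qquad r_{t,2}=p_{\max}l_2,\qquad r_{t,1,3}=\xi,\qquad r_{t,2,3}=p_{\max}\sqrt n\max_{[a,b]}|\phi|.
\]
By~\eqref{eq:gain}, the values of $\Psi$ for $P$ and for each $B_t$ are $\lesssim T\ln\Gamma$. Those for the scalars $\mu_t$ are $\lesssim T\ln\Gamma+\ln n$. Each $B_t$ has dimension $n(n+1)/2$, so $\mathcal C\lesssim n^2T^2\ln\Gamma$. Apply both directions of Theorem~\ref{thm:general} with $\varepsilon/2$.
\end{proof}

To prove Theorem~\ref{thm:lower}, we first find a signal on which the two final states in Proposition~\ref{prop:shatter} have different losses. Part (a) then follows from Lemma~\ref{lem:stat}, and part (b) from Assouad's method~\cite[Chapter 2]{Tsy}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step (1).} Let $Q=A^\top A$, $Z_0=I$, and $Z_1=\Diag(\one+(b-1)\one_{\cI})$. Choose a unit vector $\bm v$ supported on $\cI$ with $\norm{A\bm v}=\gamma$. With $\sigma$ from Proposition~\ref{prop:shatter}, put
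\[
\sigma'=\frac\sigma{2(1+b^2)},\qquad\bm c^*=\sigma'(I+Z_1^2Q)(I+Q)\bm v,\qquad\bm y^*=A\bm c^*.
\]
Then $\norm{\bm y^*}\le\norm{\bm c^*}\le\sigma$. Let $j\in\{0,1\}$ and $\varsigma\in[1,\sqrt2]$. If $P=I$ and $\Diag(\bm z_T)=Z_j$, the output at $\varsigma\bm y^*$ is $\varsigma\bm c^j$, where
\[
\bm c^j=Z_j^2A^\top(I+AZ_j^2A^\top)^{-1}\bm y^*,\qquad\bm r^j:=\bm c^*-\bm c^j=(I+Z_j^2Q)^{-1}\bm c^*.
\]
The final projection has no effect, since $\varsigma\norm{\bm c^j}\le\varsigma b\sigma/2\le1$ by Lemma~\ref{lem:tik}.

We have $\bm r^1=\sigma'(I+Q)\bm v$ and $(I+Q)(\bm r^0-\bm r^1)=(Z_1^2-I)Q\bm r^1$. Hence
\[
\langle\bm r^1,\bm r^0-\bm r^1\rangle=(b^2-1)\sigma'^2\,\bm v^\top Q(I+Q)\bm v\ge(b^2-1)\sigma'^2\gamma^2.
\]
Divide by $\norm{\bm r^1}\le2\sigma'$ and use the Cauchy--Schwarz inequality to get
\begin{equation}\label{eq:gap}
\norm{\bm c^0-\bm c^1}\ge\norm{\bm r^0}-\norm{\bm r^1}\ge\Delta:=\sigma\gamma^2/5.
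\end{equation}

Next, $\bm u^*=\cT_{\bm y^*}(\one;I)=Q\bm r^0$, and $(I+Z_1^2Q)(\bm r^0-\bm r^1)=(Z_1^2-I)\bm u^*$. The matrix $(I+Z_1^2Q)^{-1}=Z_1(I+Z_1QZ_1)^{-1}Z_1^{-1}$ has norm at most $b$. Thus $\Delta\le b^3\sqrt{|\cI|}\,\norm{\bm u^*}_\infty$. Take $\lambda=\lfloor p_{\max}^{1/40}\rfloor\ge C|\cI|/(2\gamma)$. For large $C$ we obtain $\norm{\bm u^*}_\infty\ge\lambda^{-2}$, and all hypotheses of Proposition~\ref{prop:shatter} hold. It supplies numbers $\varsigma_1,\dots,\varsigma_M$ with $M\gtrsim n^2T^2\ln\min\{p_{\max},n\}$.

\textbf{Step (2).} Apply Lemma~\ref{lem:stat} to the pairs $(\varsigma_i\bm y^*,\varsigma_i\bm c^*)$, with $l_i^j=\varsigma_i\norm{\bm r^j}$. By~\eqref{eq:gap}, this proves (a).

\textbf{Step (3).} Put $\theta=\frac14\min\{1,\sqrt{M/N_s}\}$. For $\beta\in\{0,1\}^M$ define an admissible distribution $\mathcal D_\beta$ as follows. Draw $i$ uniformly and set $\bm y=\varsigma_i\bm y^*$. Let $\bm c=\varsigma_i\bm c^{\beta_i}$ with probability $(1+\theta)/2$, and $\bm c=\varsigma_i\bm c^{1-\beta_i}$ otherwise. By the triangle inequality, an estimate $\bm x_i$ at the $i$th measurement has conditional risk at least
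\[
\tfrac12(1-\theta)\varsigma_i\norm{\bm c^0-\bm c^1}+\theta\norm{\bm x_i-\varsigma_i\bm c^{\beta_i}}.
\]
The CG-Net associated with $\beta$ has conditional risk equal to the first term, for every $i$. So the excess risk of $\hc_{\cS}$ is at least $\theta M^{-1}\sum_i\norm{\bm x_i-\varsigma_i\bm c^{\beta_i}}$, where $\bm x_i=\hc_{\cS}(\varsigma_i\bm y^*)$.

If $\beta$ and $\beta'$ differ only at $i$, the Kullback--Leibler divergence between the two laws of $\cS$ is
\[
\frac{N_s}M\,\theta\ln\frac{1+\theta}{1-\theta}\le\frac{3N_s\theta^2}M\le\frac3{16}.
\]
By Pinsker's inequality, their total variation distance is below $1/2$. By~\eqref{eq:gap}, the distances from $\bm x_i$ to $\varsigma_i\bm c^0$ and $\varsigma_i\bm c^1$ always sum to at least $\Delta$. Hence
\[
\E_\beta\norm{\bm x_i-\varsigma_i\bm c^{\beta_i}}+\E_{\beta'}\norm{\bm x_i-\varsigma_i\bm c^{\beta'_i}}\ge\Delta/2.
\]
The expected excess risk, averaged over $\beta$, is thus at least $\theta\Delta/4$. This proves (b).
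\end{proof}

The proof of (a) applies to any other loss, including the structural similarity loss used in~\cite{LRC}. One replaces $\Delta$ by $\inf_{1\le\varsigma\le\sqrt2}|L(\varsigma\bm c^0,\varsigma\bm c^*)-L(\varsigma\bm c^1,\varsigma\bm c^*)|$, a quantity we have estimated only for the Euclidean loss.

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
For admissible distributions, $\tau=1$, $c=2$, and $\Gamma\le4+2p_{\max}$. The upper bound follows by integrating the tail bound of Theorem~\ref{thm:upper} and using $0\le L\le2$.

For the lower bound use Theorem~\ref{thm:lower}(a), noting that $\ln\min\{p_{\max},n\}\ge\ln(p_{\max})/\max\{1,\alpha\}$. In case (i) let $\cI$ consist of the given column. In case (ii) split the columns into three sets of size at most $n/2$. The squared norms of the three submatrices sum to at least $\norm A^2=1$, so one of them has $\gamma^2\ge1/3$.
\end{proof}

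\section{Appendix: Proof of Theorem~\ref{thm:DR}}

\begin{proof}[Proof of (a)]
Assumption~\ref{as:2} holds with $\tau=n^{-1/2}$ and $c=2c_{\max}n^{-1/2}$. Using~\eqref{eq:l12} and changing one convolution at a time, Assumption~\ref{as:3} holds with
\[
r_{t,1}=1+\delta l_1+\prod_\ell w_\ell,\qquad r_{t,2}=\delta l_2,\qquad r_{t,\ell,3}=\sqrt n\,z_\infty\prod_{\ell'\ne\ell}w_{\ell'}\quad(\ell\le L_c),\qquad r_{t,L_c+1,3}=\xi.
\]
By~\eqref{eq:gain}, $\Psi(p_{\max}\kappa)\lesssim S+T\ln\Gamma$ and $\Psi(\omega_d\kappa_{t,d})\lesssim S+T\ln\Gamma+\ln n$. Since $\dim(\cP)\le2n-1$ and $T\sum_d\alpha_d\lesssim S$, we get $\mathcal C\lesssim(n+S)(S+T\ln\Gamma)$. Apply Theorem~\ref{thm:general}.
\end{proof}

\begin{proof}[Proof of (b)]
Take $P=I$ and $\delta_t=0$. The convolutions have no biases, so we use half of the pixels as a reference level. For $s\in[0,1/2]$ let $\bm c(s)$ be the image equal to $s/\sqrt n$ in odd columns and $1/\sqrt n$ in even columns. At the input $\bm y=\bm c(s)$ we have $\bm z_0=\bm c(s)$.

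Call $F:[0,1/2]\to[0,1/2]$ elementary if $F(0)=0$ and $F$ is continuous and piecewise linear, with at most four pieces and slopes at most $3$ in modulus. Extend $F$ continuously so that it is affine on $[1/2,1]$ and the identity on $[1,\infty)$. Then $F(x)=\sum_{r=1}^6a_r\ReLU(x-b_r)$, with $a_r=O(1)$, $b_r\in[0,1]$, $\sum_ra_r=1$, and $\sum_ra_rb_r=0$.

Let $x$ be the value of a pixel and $x'$ that of its right neighbor, with $x'=0$ at the boundary. The expression $\sum_ra_r\ReLU(x-b_rx')$ equals $x'F(x/x')$ if $x'>0$, and equals $x$ if $x\ge x'\ge0$. Applied at every pixel, it maps $\bm c(s)$ to $\bm c(F(s))$.

Each hidden layer of $\mathcal V_t$ can carry out one such map with six channels. Two more channels copy the values $x$ and $x'$ read by $W_{t,1}$, and the last layer subtracts $x$ to cancel the residual connection. All kernels have at most two nonzero taps and bounded entries, so $\norm{W_{t,\ell}}=O(1)$. There are $T(L_c-1)\ge S/2$ hidden layers in all.

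Put $H=\lfloor S/32\rfloor$ and consider the $H^2$ inputs
\[
s_{jl}=\frac14+\frac{2j+4^{l-H}}{8H},\qquad0\le j<H,\quad1\le l\le H.
\]
Given bits $\beta_{jl}$, let $\vartheta_j=\sum_l\beta_{jl}4^{-l}$. Apply the following elementary maps in order.
\begin{enumerate}
\item The map $x\mapsto\ReLU(x-1/4)$.
\item For $0\le j'<H$, the map $x\mapsto x-(1-\vartheta_{j'})\ReLU(1-|8Hx-2j'-1|)/(8H)$. The value is now $(2j+4^{l-H}\vartheta_j)/(8H)$.
\item Multiplication by $4H/4^H$, then $4H$ applications of $x\mapsto\psi(4x)/2$. The value is now $\psi(4^l\vartheta_j)/2$.
\item The map $x\mapsto\cP_{0,1/2}(3x-1/2)$. By~\eqref{eq:bits}, the value is now $\beta_{jl}/2$.
\end{enumerate}
This uses $5H+3\le S/4$ hidden layers. Let each remaining hidden layer double every pixel. Since $S\ge C\ln(2nz_\infty)$, the clipping in~\eqref{eq:net} leaves $\bm z_T$ equal to $z_\infty$ in even columns and $\beta_{jl}z_\infty$ in odd columns.

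For $A=P=I$, a pixel with signal value $x$ and scale $z$ has output $xz^2/(1+z^2)$. The two possible losses at $\bm c(s_{jl})$ therefore differ by
\[
\frac{s_{jl}}{2\sqrt n}\cdot\frac{z_\infty^2}{1+z_\infty^2}\ge\frac1{16\sqrt n}.
\]
Lemma~\ref{lem:stat} with $M=H^2$ completes the proof.
\end{proof}

\end{document}
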